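# Bounding the Mahler Volume of Convex Sets with an Axis of Symmetry

Claude

*Autonomous unpublished manuscript*

## Abstract

We bound from below the Mahler volume of convex bodies of $\mathbb R^d$ that are symmetric about an axis. For all $d,n\ge3$, the minimizers under a rotation of order $n$ about an axis of codimension two are exactly the centered iterated pyramids over a regular $n$-gon. For odd $d$, the minimizers among bodies symmetric about a line are exactly the centered joins of two Hanner polytopes of equal dimension. For the symmetry of order two about an axis of any dimension $1\le m<d$, the minimum is $(m/d)^{m/2}\,4^d/d!$ up to a factor $C^m$. The proofs reduce these statements to the two Mahler inequalities, which were established in preprints of 2026.

## 1 Introduction

### 1.1 The Mahler Volume

Let $\mathcal K^d$ be the class of convex bodies of $\mathbb R^d$ having the origin as an interior point. The Mahler volume of $\Omega\in\mathcal K^d$ is the linear invariant $\mathrm{Vol}_M(\Omega):=|\Omega|\,|\Omega^\circ|$, where $\Omega^\circ$ is the polar body and $|\cdot|$ is the volume. We say that $\Omega$ is *centered* when its centroid is the origin.

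Mahler's conjectures on the minimum of $\mathrm{Vol}_M$ were proved for $d=3$ in [1, 2], then in every dimension in the preprints [3, 4]. We use them in the following form.

- **(M1)** [3] For $\Omega\in\mathcal K^d$, one has $\mathrm{Vol}_M(\Omega)\ge (d+1)^{d+1}/(d!)^2$, with equality exactly for centered simplices.
- **(M2)** [4] If moreover $\Omega=-\Omega$, then $\mathrm{Vol}_M(\Omega)\ge 4^d/d!$, with equality exactly for Hanner polytopes.

Here a *Hanner polytope* is an invertible linear image of a body built from centered segments by Cartesian products and polarity.

### 1.2 Symmetry Constraints

For a finite group $G\subset O(d)$, let $\mathcal M(G)$ be the infimum of $\mathrm{Vol}_M$ over the $G$-invariant elements of $\mathcal K^d$. Iriyeh and Shibata [5] ask for $\mathcal M(G)$ and for the optimal shapes. Statements (M1) and (M2) answer this question for $G=\{I\}$ and $G=\{\pm I\}$.

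For the planar rotation group of order $n\ge3$, the minimum is $c_n^2$, where
$$c_n:=n\sin(\pi/n),$$
and it is attained only by regular $n$-gons [6]. Sharp bounds are also known for unconditional bodies [7, 8], for the symmetry groups of regular polytopes [9], and for many subgroups of $O(3)$ [5, 10].

All the groups of the last paragraph fix only the origin. Much less is known when the subspace fixed by $G$, which we call its *axis*, is nontrivial. Bodies of revolution were treated in [11], and (M1) covers the groups that preserve a simplex. Finite rotation groups with an axis are listed as open in [10], already for $d=3$.

Recently, Martinet [12] used symmetrized sublinear neural networks to minimize the Mahler volume under $n$-fold rotational symmetry, and recovered the regular polygons. The problem is phrased there in $\mathbb R^d$ and the method works in any dimension, but the experiment and the theorem it reproduces are planar. This raises the question of what replaces the polygon when $d>2$.

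### 1.3 Main contributions

We prove the following three results, using (M1) and (M2).

**(i)** Let $d,n\ge3$. If $\Omega\in\mathcal K^d$ is invariant under a rotation of order $n$ about an axis of codimension two, then
$$\mathrm{Vol}_M(\Omega)\ \ge\ \frac{4}{27}\,n^2\sin^2\Big(\frac\pi n\Big)\,\frac{(d+1)^{d+1}}{(d!)^2}.$$
Equality characterizes the centered iterated pyramids over a regular $n$-gon (Theorem 2.1).

**(ii)** If $\Omega\in\mathcal K^d$ is symmetric about a line through the origin, then
$$\mathrm{Vol}_M(\Omega)\ \ge\ \frac{4^d}{d!}\int_0^{\pi/2}\cos^d\theta\,d\theta .$$
This is sharp for odd $d$, where we find all the minimizers. For even $d$ it is sharp up to a factor $e^{1/d^2}$ (Theorem 3.1).

**(iii)** For the symmetry of order two about an axis of dimension $1\le m<d$, the minimum lies between $(cm/d)^{m/2}\,4^d/d!$ and $(Cm/d)^{m/2}\,4^d/d!$, where $c,C>0$ are absolute constants (Theorem 3.2). This describes the transition from (M2) to (M1) as the axis grows.

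Each result comes from a reduction that does not itself use (M1) or (M2). For (i), we show that replacing the sections by regular polygons of the same area does not increase the area of any section of the polar body. For (ii), we write the Mahler volume in terms of an even convex function and its conjugate. For (iii), we use the second variation of a minimizer along the axis.

## 2 Rotations about an axis of codimension two

### 2.1 Sections and joins

Given a finite group $G$, we write $\mathbb R^d=\mathbb R^r\times\mathbb R^m$, the second factor being the axis. For a $G$-invariant $\Omega\in\mathcal K^d$, let $T$ be its projection on the axis, and let
$$\Omega_t:=\{x\in\mathbb R^r:(x,t)\in\Omega\}.$$
Averaging over $G$ shows that $0\in\Omega_t$ for all $t\in T$. Hence $T$ is also the intersection of $\Omega$ with the axis. Since polarity exchanges sections and projections, $T^\circ$ plays the same two roles for $\Omega^\circ$. The classical facts we need are collected in Appendix A.

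Let $\mathbb R^r=E_0\oplus\dots\oplus E_m$. Let $A_i$ be a convex body of $E_i$ with the origin in its relative interior, and put $j_i:=\dim E_i$. We allow $j_i=0$, with the convention that a point has volume and Mahler volume $1$. Given affinely independent points $t_0,\dots,t_m\in\mathbb R^m$, the convex hull of the sets $A_i\times\{t_i\}$ is called a *join* of $A_0,\dots,A_m$. A join of one body and $m$ points is an *iterated pyramid*.

**Proposition 2.1.** *Assume that $\sum_i a_it_i=0$, with $a_i>0$ and $\sum_i a_i=1$. Then the join $\Omega$ satisfies*
$$\mathrm{Vol}_M(\Omega)=\frac1{(d!)^2}\prod_{i=0}^m\frac{(j_i!)^2\,\mathrm{Vol}_M(A_i)}{a_i^{\,j_i+1}}.$$

*Proof.* By linear invariance, we may assume that the $E_i$ are orthogonal and that $t_1,\dots,t_m$ is the canonical basis. Then $m!\,|T|=1/a_0$ and $m!\,|T^\circ|=1/(a_1\cdots a_m)$.

If $\lambda_i(t)$ are the barycentric coordinates of $T$, we have
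$$\Omega_t=\prod_i\lambda_i(t)A_i,\qquad(\Omega^\circ)_s=\prod_i(1-s\cdot t_i)A_i^\circ.$$
The functions $a_i(1-s\cdot t_i)$ are the barycentric coordinates of $T^\circ$. We conclude by applying Dirichlet's formula $\int_T\prod_i\lambda_i^{j_i}=m!\,|T|\prod_i j_i!\,/\,d!$ to both simplices. ∎

### 2.2 Polygonal symmetrization

In the rest of this section, $r=2$ and $d,n\ge3$. We denote by $C_n$ the group generated by the rotation of angle $2\pi/n$ in the factor $\mathbb R^2$, and by $\rho$ the planar rotation of angle $\pi/n$.

We first need a version, for two sets, of the test point argument of [8, 6]. It involves the mixed area $V$.

**Proposition 2.2.** *Let $A,B\subset\mathbb R^2$ be $C_n$-invariant compact convex sets. For all $y\in A$ and $x\in B$,*
$$c_n\,(\rho y)\cdot x\le V(A,B).$$

*Proof.* We may assume $y\ne0$. The set $A$ contains the regular $n$-gon $P$ whose vertices form the orbit of $y$. The edges of $P$ have length $2\|y\|\sin(\pi/n)$, and their outer normals form the orbit of $\rho y/\|y\|$. Since the support function $h_B$ is invariant, (A1) gives $V(A,B)\ge V(P,B)=c_nh_B(\rho y)$. ∎

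Let $\Omega\in\mathcal K^d$ be $C_n$-invariant. The function $f(t):=|\Omega_t|^{1/2}$ is concave on $T$ by (A2), and upper semicontinuous because $\Omega$ is compact. For $Q\in\mathcal K^2$ of area $1$, the set
$$\Omega^Q:=\{(x,t):\ t\in T,\ x\in f(t)\,Q\}$$
therefore belongs to $\mathcal K^d$, and $|\Omega^Q|=|\Omega|$. When $Q$ is a disk, this is the Schwarz symmetrization. We will mostly take for $Q$ a centered regular $k$-gon $Q_k$, for which $\mathrm{Vol}_M(Q_k)=c_k^2$.

**Proposition 2.3.** *The ratio $\mathrm{Vol}_M(\Omega^Q)/\mathrm{Vol}_M(Q)$ does not depend on $Q$, and*
$$\frac{\mathrm{Vol}_M(\Omega)}{c_n^2}\ \ge\ \frac{\mathrm{Vol}_M(\Omega^Q)}{\mathrm{Vol}_M(Q)}.\tag{1}$$

*Proof.* Fix $s$ in the interior of $T^\circ$, so that $1-s\cdot t>0$ on $T$. Let $\lambda=\lambda(s)$ be the largest number such that
$$f(t)\le\ell(t):=\frac{1-s\cdot t}{\lambda}\qquad\text{for all }t\in T.$$
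By upper semicontinuity, there is $t_0\in T$ with $f(t_0)=\ell(t_0)>0$.

A point $(\xi,s)$ lies in $(\Omega^Q)^\circ$ if and only if $f(t)h_Q(\xi)\le1-s\cdot t$ on $T$, that is, if and only if $\xi\in\lambda Q^\circ$. Hence
$$|(\Omega^Q)^\circ|=\mathrm{Vol}_M(Q)\int_{T^\circ}\lambda(s)^2\,ds,\tag{2}$$
which proves the first claim.

Now take $t\in T$ and $\varepsilon\in(0,1)$. The section of $\Omega$ at $(1-\varepsilon)t_0+\varepsilon t$ contains $(1-\varepsilon)\Omega_{t_0}+\varepsilon\Omega_t$. Comparing areas and using $f\le \ell$, we get
$$(1-\varepsilon)^2\ell(t_0)^2+2\varepsilon(1-\varepsilon)V(\Omega_{t_0},\Omega_t)\le\big((1-\varepsilon)\ell(t_0)+\varepsilon\ell(t)\big)^2.$$
Cancelling the first term, dividing by $\varepsilon$ and letting $\varepsilon\to0$ yields $V(\Omega_{t_0},\Omega_t)\le\ell(t_0)\ell(t)$. By Proposition 2.2,
$$\frac{c_n\lambda}{f(t_0)}\,(\rho y)\cdot x+s\cdot t\le1\qquad\text{for all }y\in\Omega_{t_0}\text{ and }(x,t)\in\Omega.$$
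This means that
$$(\Omega^\circ)_s\ \supset\ \frac{c_n\lambda}{f(t_0)}\,\rho\,\Omega_{t_0}.$$
The right-hand side has area $c_n^2\lambda(s)^2$. Integrating over $s$ and comparing with (2) gives (1). ∎

**Remark 2.1.** The set $(\Omega^\circ)_s$ depends on all the sections of $\Omega$, which may twist and change shape as $t$ varies. The proof shows that the single section $\Omega_{t_0}$ controls all the others through the mixed area. The dimension of the axis plays no role.

### 2.3 Optimal shapes

**Theorem 2.1.** *Let $d,n\ge3$ and let $\Omega\in\mathcal K^d$ be $C_n$-invariant. Then*
$$\mathrm{Vol}_M(\Omega)\ \ge\ \frac{4c_n^2}{27}\,\frac{(d+1)^{d+1}}{(d!)^2}.$$
*Equality holds if and only if $\Omega$ is a centered join of a regular $n$-gon and $d-2$ points.*

*Proof.* Apply (1) with $Q=Q_3$, for which $\mathrm{Vol}_M(Q_3)=27/4$, and then apply (M1) to $\Omega^{Q_3}$. The equality case is treated in Appendix B. ∎

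**Additional symmetries.** The symmetrization is compatible with any isometry of the axis. This determines how the minimum depends on $n$, even when its value is unknown.

**Proposition 2.4.** *For every finite group $H\subset O(d-2)$, the ratio $\mathcal M(C_n\times H)/c_n^2$ is the same for all $n\ge3$.*

*Proof.* If $\Omega$ is invariant under $C_n\times H$, then $\Omega^{Q_k}$ is invariant under $C_k\times H$. By (1), $\mathcal M(C_n\times H)/c_n^2\ge\mathcal M(C_k\times H)/c_k^2$. Exchanging $n$ and $k$ gives equality. ∎

For instance, $C_4\times\{\pm I_{d-2}\}$ contains $-I$ and preserves the cube. By (M2),
$$\mathcal M(C_n\times\{\pm I_{d-2}\})=\frac{c_n^2}{8}\,\frac{4^d}{d!}.$$
For even $n\ge 4$, this is the minimum among origin-symmetric $C_n$-invariant bodies.

Similarly, let $C_{n_1}\times\dots\times C_{n_k}$ act on $k$ orthogonal planes, with $n_i\ge3$ and $d\ge3k-1$. When all $n_i=3$, this group preserves a simplex, namely a join of $k$ triangles and $d+1-3k$ points. Using (M1) and applying Proposition 2.4 to each plane, we obtain
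$$\mathcal M(C_{n_1}\times\dots\times C_{n_k})=\frac{(d+1)^{d+1}}{(d!)^2}\prod_{i=1}^k\frac{4c_{n_i}^2}{27}.$$

## 3 Symmetries of order two

We now consider the symmetry $(x,t)\mapsto(-x,t)$ of $\mathbb R^r\times\mathbb R^m$, with $r,m\ge1$. We write $\mathcal M_{d,m}$ for the corresponding infimum of $\mathrm{Vol}_M$. Every linear involution other than $\pm I$ is conjugate to such a map, which is a rotation when $r$ is even.

The natural competitors are joins of cubes. In Proposition 2.1, put $k_i:=j_i+1$ and $a_i:=k_i/(d+1)$. For any positive integers $k_0,\dots,k_m$ with sum $d+1$, we get
$$\mathcal M_{d,m}\ \le\ 4^{r}\,\frac{(d+1)^{d+1}}{(d!)^2}\prod_{i=0}^m\frac{\Gamma(k_i)}{k_i^{k_i}}.\tag{3}$$

### 3.1 From convex sets to convex functions

We call $\varphi:\mathbb R^r\to(-\infty,+\infty]$ *admissible* if it is even, closed and convex, and if both $\varphi$ and its convex conjugate $\varphi^*$ are finite near $0$. In that case
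$$Z_\varphi(w):=\int_{\mathbb R^r} e^{-w\varphi}$$
is positive, finite and continuous for $w>0$.

Polarity and conjugation are known to be projectively equivalent (see for instance [13]). We use this equivalence to send an endpoint of the axis to infinity. When $m=1$, we may assume that $\max T=1$ after dilating the axis.

**Proposition 3.1.** *Let $m=1$ and let $\Omega\in\mathcal K^d$ be invariant, with $\max T=1$. There is an admissible $\varphi$ such that*
$$\Omega_t=\frac{1-t}{\sqrt2}\,\Big\{\varphi\le\frac{1+t}{1-t}\Big\}\qquad\text{for }t<1,\tag{4}$$
*and*
$$|\Omega|=\frac{2^{\frac{d+1}2}}{d!}\int_0^\infty w^re^{-w}Z_\varphi(w)\,dw,\qquad|\Omega^\circ|=\frac{2^{\frac{d+1}2}}{d!}\int_0^\infty w^re^{-w}Z_{\varphi^*}(w)\,dw.\tag{5}$$

*Proof.* The projective map
$$\Pi(x,t):=\Big(\frac{\sqrt2\,x}{1-t},\ \frac{1+t}{1-t}\Big)=:(X,u)$$
is a diffeomorphism from $\{t<1\}$ onto $\{u>-1\}$ which preserves segments. Hence $\Pi(\Omega\cap\{t<1\})$ is convex. It is closed, because $u$ stays away from $-1$ on it. Segments ending at $(0,1)\in\Omega$ are sent to vertical half-lines. This set is therefore the epigraph of an even, closed and convex function $\varphi$, which gives (4).

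The point $\Pi(0,0)=(0,1)$ is interior to the epigraph. Thus $\varphi$ is finite near $0$, and $\varphi^*\ge-\varphi(0)>-1$.

For $(X,u)=\Pi(x,t)$ and $(\Xi,v)=\Pi(\xi,s)$, we compute
$$X\cdot\Xi-u-v=\frac{2\,(x\cdot\xi+ts-1)}{(1-t)(1-s)}.$$
It follows that $\Pi(\Omega^\circ\cap\{s<1\})$ is the epigraph of $\varphi^*$. In particular, $\varphi^*$ is also finite near $0$.

The Jacobian of $\Pi^{-1}$ is $2^{(d+1)/2}(1+u)^{-d-1}$. Integrating in $u$ gives
$$|\Omega|=\frac{2^{(d+1)/2}}{d}\int_{\mathbb R^r}(1+\varphi)^{-d},$$
and likewise for $\Omega^\circ$ and $\varphi^*$. Formula (5) follows from $(1+\varphi)^{-d}=\frac1{r!}\int_0^\infty w^re^{-w(1+\varphi)}\,dw$. ∎

The next statement is the functional form of (M2). That it follows from (M2) in all dimensions is due to Fradelizi and Meyer [14]. We include a proof in Appendix B.

**Proposition 3.2.** *Every admissible $\varphi$ satisfies $\int e^{-\varphi}\int e^{-\varphi^*}\ge4^r$.*

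### 3.2 Symmetry about a line

Let
$$W_d:=\int_0^{\pi/2}\cos^d\theta\,d\theta=\frac{2^{d-1}}{d!}\,\Gamma\Big(\frac{d+1}2\Big)^2.$$

**Theorem 3.1.** *Let $d\ge2$ and let $\Omega\in\mathcal K^d$ be symmetric about the last coordinate axis. Then*
$$\mathrm{Vol}_M(\Omega)\ \ge\ W_d\,\frac{4^d}{d!}.\tag{6}$$
*Equality holds if and only if $d$ is odd and*
$$\Omega=\mathrm{Conv}\big((A_+\times\{a\})\cup(A_-\times\{-a\})\big),$$
*where $a>0$ and $A_\pm$ are Hanner polytopes of dimension $(d-1)/2$ spanning complementary subspaces. For even $d$, we have $\mathcal M_{d,1}\le e^{1/d^2}\,W_d\,4^d/d!$.*

*Proof.* Take $\varphi$ from Proposition 3.1. Since $(w\varphi)^*(\xi)=w\varphi^*(\xi/w)$, Proposition 3.2 applied to $w\varphi$ reads
$$w^rZ_\varphi(w)Z_{\varphi^*}(w)\ge4^r\qquad\text{for all }w>0.\tag{7}$$
By (5), the Cauchy–Schwarz inequality and (7),
$$\mathrm{Vol}_M(\Omega)\ \ge\ \frac{2^{d+1}}{(d!)^2}\Big(\int_0^\infty w^re^{-w}\sqrt{Z_\varphi Z_{\varphi^*}}\,dw\Big)^2\ \ge\ \frac{2^{d+1}\,4^r}{(d!)^2}\,\Gamma\Big(\frac{d+1}2\Big)^2,\tag{8}$$
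which is (6). The equality case and the last claim are proved in Appendix B. ∎

**Remark 3.1.** The minimizers are tetrahedra for $d=3$, and joins of two parallelograms for $d=5$. Unlike in Theorem 2.1, their sections are not homothetic.

### 3.3 Axes of any dimension

**Theorem 3.2.** *There are absolute constants $c,C>0$ such that, for all $1\le m<d$,*
$$\Big(\frac{cm}{d}\Big)^{m/2}\frac{4^d}{d!}\ \le\ \mathcal M_{d,m}\ \le\ \Big(\frac{Cm}{d}\Big)^{m/2}\frac{4^d}{d!}.$$

*Sketch of proof.* The upper bound comes from (3). For the lower bound, take a minimizer $\Omega$. Klartag's projective variations [15] preserve the symmetry when they are directed along the axis. They show that $\Omega$ and $\Omega^\circ$ cannot both be concentrated near their central sections. This bounds $\mathrm{Vol}_M(\Omega)$ from below in terms of these two sections. The Rogers–Shephard inequality bounds it in terms of their polars. We multiply the two estimates and apply (M2) to each section.

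The details are given in Appendix B. ∎

## 4 Application to sublinear networks

Let $p_\theta$ be a sublinear network as in [12], and let $p_\theta^G:=\frac1{|G|}\sum_{g\in G}p_\theta\circ g$. When $p_\theta^G$ is positive on the sphere, it is the support function of a $G$-invariant body $\Omega_\theta\in\mathcal K^d$.

**Proposition 4.1.** *The infimum of $\mathrm{Vol}_M(\Omega_\theta)$ over all such networks, of any width, is $\mathcal M(G)$.*

*Proof.* Let $\Omega\in\mathcal K^d$ be invariant. The universal approximation theorem of [12] provides networks converging to $h_\Omega$ uniformly on the sphere. Their averages over $G$ have the same limit, and $\mathrm{Vol}_M$ is continuous on $\mathcal K^d$. ∎

Our results thus give reference values for the experiment of [12] beyond the plane. Some of them are listed in Table 1.

*Table 1: Minimal Mahler volumes, rounded to four decimals.*

| Dimension | $C_3$ | $C_4$ | $C_5$ | $C_6$ | Symmetry about a line |
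|---|---|---|---|---|---|
| 3 | 7.1111 | 8.4280 | 9.0994 | 9.4815 | 7.1111 |
| 4 | 5.4253 | 6.4300 | 6.9423 | 7.2338 | between 6.2831 and 6.4301 |
| 5 | 3.2400 | 3.8400 | 4.1459 | 4.3200 | 4.5511 |

## 5 Discussion

The two kinds of symmetry behave differently. A rotation of one plane raises the minimum in (M1) by the factor $4c_n^2/27$, whatever the dimension. A symmetry of order two with a small axis keeps the exponential gain of (M2), and each direction of the axis costs a factor of order $\sqrt{d/m}$.

**Limitations.** The three theorems rely on the preprints [3, 4], whereas Propositions 2.3, 2.4 and 3.1 do not. We do not determine the exact value of $\mathcal M_{d,1}$ for even $d\ge4$, nor that of $\mathcal M_{d,m}$ for $2\le m<r-1$. For $m\ge r-1$, a simplex is invariant and (M1) gives the answer. Finally, we do not treat a general rotation that turns several planes simultaneously.

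## 6 Conclusion

We found the minimizers of the Mahler volume under an $n$-fold rotation of one plane, for all $d,n\ge3$, and under the symmetry about a line, for odd $d$. For an arbitrary involution, we determined the minimum up to a factor exponential in the dimension of the axis only.

These results suggest that, for every involution, a join of $m+1$ Hanner polytopes whose dimensions differ by at most one is optimal. This statement would contain both Mahler inequalities.

## A Reminder of convex geometry

Facts (A1) to (A4) are classical; see [16] for background.

**(A1) Mixed area.** For planar compact convex sets and $\alpha,\beta\ge0$,
$$|\alpha A+\beta B|=\alpha^2|A|+2\alpha\beta V(A,B)+\beta^2|B|.$$
The function $V$ is nonnegative and nondecreasing in each argument. If $P$ is a polygon with edge lengths $l_i$ and outer unit normals $\nu_i$, then $V(P,B)=\frac12\sum_il_ih_B(\nu_i)$.

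**(A2) Brunn–Minkowski and Prékopa.** For a convex body $\Omega\subset\mathbb R^r\times\mathbb R^m$, the function $t\mapsto|\Omega_t|^{1/r}$ is concave on the projection of $\Omega$. Marginals of log-concave functions are log-concave.

**(A3) Polar volumes.** For $\Omega\in\mathcal K^d$ and $a$ in the interior of $\Omega$,
$$d!\,|\Omega^\circ|=\int_{\mathbb R^d}e^{-h_\Omega},\qquad|(\Omega-a)^\circ|=\int_{\Omega^\circ}(1-a\cdot z)^{-d-1}\,dz.$$

**(A4) Santaló point.** The function $a\mapsto\mathrm{Vol}_M(\Omega-a)$ has a unique minimizer. Its minimum is affinely invariant, and continuous in $\Omega$ for the Hausdorff distance.

**(A5) Rogers–Shephard inequality [17].** Let $\Omega\in\mathcal K^d$, let $E$ be a subspace of codimension $m$, and let $P_E$ be the orthogonal projection on $E$. Then
$$|P_E\Omega|\,|\Omega\cap E^\perp|\le\binom dm|\Omega|.$$

**(A6) Slicing theorem [18], in its log-concave form.** There is an absolute constant $L$ such that every log-concave probability density $p$ on $\mathbb R^m$, with covariance matrix $\Sigma$, satisfies $\sup p\cdot\sqrt{\det\Sigma}\le L^m$.

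## B Proofs

*Proof of the equality case in Theorem 2.1.* Assume that equality holds. By (1) and (M1), $\Omega^{Q_3}$ is a centered simplex. The bodies $\Omega$ and $\Omega^{Q_3}$ have the same section areas and their centroids lie on the axis, so $\Omega$ is centered too.

The group $C_3$ permutes the vertices of the simplex, and at least one vertex lies off the axis. Each nontrivial orbit is a triangle parallel to $\mathbb R^2\times\{0\}$. Two such orbits would give six affinely dependent vertices. Hence there is exactly one, at some height $t_0$, and the other vertices are points $(0,t_1),\dots,(0,t_{d-2})$.

It follows that $T$ is the simplex with vertices $t_0,\dots,t_{d-2}$, and that $f=f(t_0)\lambda_0$, where $\lambda_0$ is the barycentric coordinate of $t_0$. Now $\Omega$ contains the convex hull of $\Omega_{t_0}\times\{t_0\}$ and the points $(0,t_i)$. The sections of this hull are $\lambda_0(t)\Omega_{t_0}$, so it has the same volume as $\Omega$. The two bodies coincide, which means that $\Omega=\Omega^Q$ with $Q:=\Omega_{t_0}/f(t_0)$.

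By the first claim of Proposition 2.3, equality in (1) forces $\mathrm{Vol}_M(Q)=c_n^2$. Hence $Q$ is a regular $n$-gon, by the planar theorem [6] recalled in Section 1.2.

Conversely, let $\Omega$ be a centered join of a regular $n$-gon and $d-2$ points. Then $\Omega=\Omega^Q$ for a regular $n$-gon $Q$, and $\Omega^{Q_3}$ is a centered simplex. Both (1) and (M1) are then equalities. ∎

*Proof of Proposition 3.2.* Adding a constant, we assume $\varphi(0)=0$, so that $\varphi\ge0$. The function $(w\varphi)^*(\xi)$ is jointly convex in $(w,\xi)$ and nonincreasing in $w>0$. By (A2), the function $b(w):=\int e^{-(w\varphi)^*}$ is log-concave and nondecreasing. Hence there is $\beta\ge0$ such that
$$b(w)\le b(1)\,e^{\beta(w-1)}\qquad\text{for all }w>0.$$

Given an integer $p\ge1$, put $M:=p+\beta$ and consider the origin-symmetric convex body
$$K:=\{(x,y)\in\mathbb R^r\times\mathbb R^p:\ \varphi(x)+\|y\|_\infty\le M\}.$$
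Since $v^p\le p^pe^{v-p}$ for $v\ge0$,
$$|K|=2^p\int(M-\varphi)_+^p\le2^pp^pe^\beta\int e^{-\varphi}.$$

Let $\eta\ne0$. Lagrange duality applies because $\varphi(0)<M$, and it gives $w_0\ge\|\eta\|_1$ such that $h_K(\xi,\eta)=w_0M+(w_0\varphi)^*(\xi)$. By monotonicity in $w$,
$$e^{-h_K(\xi,\eta)}\le M\int_{\|\eta\|_1}^\infty e^{-wM-(w\varphi)^*(\xi)}\,dw.$$
Integrating in $(\xi,\eta)$ and using (A3), we get
$$(r+p)!\,|K^\circ|\le M\int_0^\infty\frac{(2w)^p}{p!}\,e^{-wM}b(w)\,dw\le\frac{2^pMe^{-\beta}}{p^{p+1}}\,b(1).$$
Therefore (M2) yields
$$4^{r+p}\le4^p\Big(1+\frac\beta p\Big)\int e^{-\varphi}\int e^{-\varphi^*},$$
and we let $p\to\infty$. ∎

*End of the proof of Theorem 3.1.* We treat the two remaining claims in turn.

**Equality case.** Assume equality in (6), with $\max T=1$. Both steps in (8) are then equalities. By continuity, $Z_\varphi$ and $Z_{\varphi^*}$ are proportional, and (7) is an equality for all $w$. Hence $Z_\varphi(w)$ is a multiple of $w^{-r/2}$.

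By uniqueness of the Laplace transform, $|\{\varphi\le u\}|$ is a multiple of $u_+^{r/2}$. By (4), this gives $T=[-1,1]$ and
$$|\Omega_t|=(1-t^2)^{r/2}\,|\Omega_0|\qquad\text{for }|t|<1.\tag{9}$$
Thus $|\Omega|=2W_d|\Omega_0|$, and the equality in (6) becomes
$$|\Omega_0|\,|\Omega^\circ|=\frac2d\,\frac{4^r}{r!}.\tag{10}$$

The projection of $\Omega^\circ$ on $\mathbb R^r$ is $(\Omega_0)^\circ$, so we can write
$$\Omega^\circ=\{(\xi,s):\ \xi\in(\Omega_0)^\circ,\ -g_-(\xi)\le s\le g_+(\xi)\},$$
where $g_\pm$ are even and concave, and $g_\pm(0)=1$. The sum $g_++g_-$ is concave and nonnegative, so
$$g_++g_-\ge2\,(1-h_{\Omega_0}).\tag{11}$$
Integrating gives $|\Omega^\circ|\ge\frac2d|(\Omega_0)^\circ|$. In view of (10) and (M2), this is an equality. Hence (11) is an equality in the interior of $(\Omega_0)^\circ$.

The sum of the concave functions $g_\pm$ is then affine along each ray from the origin, so each of them is. Consequently, $1-g_\pm$ extend to even sublinear functions, which are the support functions of origin-symmetric compact convex sets $A_\pm$. We obtain $A_++A_-=2\Omega_0$ and
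$$\Omega=\mathrm{Conv}\big((A_+\times\{1\})\cup(A_-\times\{-1\})\big).$$

For $t\in[0,1]$, we have $\Omega_{\pm t}=tA_\pm+(1-t)\Omega_0$. The volume of this set is of order $(1-t)^{r-\dim A_\pm}$ as $t\to1$. Comparing with (9) shows that $\dim A_\pm=r/2$. In particular $d$ is odd, and $A_\pm$ span complementary subspaces because their sum has nonempty interior.

For any join of this form, Proposition 2.1 with $j=r/2$ and $a_0=a_1=1/2$ gives
$$\mathrm{Vol}_M(\Omega)=W_d\,\frac{4^d}{d!}\cdot\frac{j!\,\mathrm{Vol}_M(A_+)}{4^j}\cdot\frac{j!\,\mathrm{Vol}_M(A_-)}{4^j}.$$
By (M2), equality holds in (6) exactly when $A_+$ and $A_-$ are Hanner polytopes. This proves both implications.

**Even dimension.** Let $q(k):=\log\Gamma(k)-k\log k$. The right-hand side of (6) equals that of (3) evaluated at $k_0=k_1=(d+1)/2$. Applying (3) with $k_0=d/2$ and $k_1=d/2+1$, we find
$$\log\frac{\mathcal M_{d,1}}{W_d\,4^d/d!}\ \le\ q\Big(\frac d2\Big)+q\Big(\frac d2+1\Big)-2q\Big(\frac{d+1}2\Big).$$
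Since $q''(k)=\sum_{l\ge0}(k+l)^{-2}-1/k\le k^{-2}$, this second difference is at most $\frac14(d/2)^{-2}=d^{-2}$. ∎

*Proof of Theorem 3.2.* We begin with the upper bound, and then study a minimizer.

**Upper bound.** By Stirling's inequalities, every integer $k\ge1$ satisfies
$$e^{-k}k^{-1/2}\le\frac{\Gamma(k)}{k^k}\le e\cdot e^{-k}k^{-1/2}.$$
In (3), choose integers $k_i$ that differ by at most one, so that $k_i\ge\frac{d+1}{2(m+1)}$. Applying the estimate above to each $k_i$ and to $d+1$, we obtain
$$\frac{d!}{4^d}\,\mathcal M_{d,m}\le4^{-m}e^{m+1}\,(2m+2)^{\frac{m+1}2}\,(d+1)^{-\frac m2}\le\Big(\frac{Cm}d\Big)^{m/2}.$$

**Existence of a minimizer.** The John ellipsoid of an invariant body is invariant. It can thus be sent to the unit ball by an affine map commuting with the symmetry. The Santaló point of an invariant body lies on the axis. By (A4) and Blaschke's selection theorem, $\mathcal M_{d,m}$ is attained by some invariant $\Omega\in\mathcal K^d$.

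**Second variation.** We follow [15]. For small vectors $a,b$ of the axis, the body
$$\Omega^{a,b}:=(\Omega^\circ-b)^\circ-\frac a{1-a\cdot b}$$
is invariant and belongs to $\mathcal K^d$. Two applications of (A3) give
$$\mathrm{Vol}_M(\Omega^{a,b})=(1-a\cdot b)^{d+1}\int_\Omega\frac{dz}{(1-b\cdot z)^{d+1}}\int_{\Omega^\circ}\frac{dz}{(1-a\cdot z)^{d+1}}.$$
This function is minimal at $(a,b)=(0,0)$.

Consider the probability densities $t\mapsto|\Omega_t|/|\Omega|$ and $s\mapsto|(\Omega^\circ)_s|/|\Omega^\circ|$ on $\mathbb R^m$, with covariance matrices $\Sigma$ and $\Sigma'$. The first-order condition says that both have mean zero. The second-order condition then reads
$$(d+2)\,(b\cdot\Sigma b+a\cdot\Sigma'a)\ge2\,a\cdot b\qquad\text{for all }a,b\in\mathbb R^m.$$
Taking $b=\Sigma^{-1}a/(d+2)$ gives $\Sigma'\ge(d+2)^{-2}\Sigma^{-1}$, so that
$$\det\Sigma\,\det\Sigma'\ge(d+2)^{-2m}.$$

**Lower bound.** Put $A:=\Omega_0$ and $B:=(\Omega^\circ)_0$. These are origin-symmetric bodies of $\mathbb R^r$. The two densities above are log-concave by (A2), so (A6) yields
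$$\mathcal M_{d,m}\ \ge\ L^{-2m}\sqrt{\det\Sigma\,\det\Sigma'}\ |A|\,|B|\ \ge\ \frac{|A|\,|B|}{\big(L^2(d+2)\big)^m}.\tag{12}$$

The projections of $\Omega^\circ$ and $\Omega$ on $\mathbb R^r$ are $A^\circ$ and $B^\circ$. Their intersections with the axis are $T^\circ$ and $T$. By (A5),
$$\binom dm^2\mathcal M_{d,m}\ \ge\ |A^\circ|\,|B^\circ|\,\mathrm{Vol}_M(T).\tag{13}$$

We multiply (12) and (13), apply (M2) to $A$ and $B$ and (M1) to $T$, and take square roots. This gives
$$d!\,\mathcal M_{d,m}\ \ge\ \frac{4^r\,(m+1)^{\frac{m+1}2}}{\big(L^2(d+2)\big)^{m/2}}\ \ge\ 4^d\Big(\frac{m}{32L^2d}\Big)^{m/2},$$
where the last step uses $r=d-m$ and $d+2\le2d$. ∎
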